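# THE WORST-CASE COST OF RARITY IN CVAR-CONSTRAINED OPTIMIZATION WITH HEDGEABLE REGULARLY VARYING RISK FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Senapati, Blanchet, Zhang, and Zwart (2025) use rescaling and state-dependent importance sampling to solve CVaR-constrained problems with regularly varying risk factors, at a cost that stays bounded as the risk level $\delta$ tends to zero. We determine how far this extends for their portfolio problem, counting sampler calls at fixed dimension and accuracy. Call a spectral measure *hedgeable* if some long-only portfolio has no loss in any of its directions. Fix such a measure on at least two assets and a tail index $\alpha>2$. Every algorithm making at most $\log(1/\delta)/(64\alpha)$ calls fails on some regularly varying law with these parameters, even with a zero-variance sampler. Along a sequence $\delta\to0$, its output is, with high probability, infeasible or suboptimal by a power of $\delta$.

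We also prove a matching upper bound that needs no regular variation. With any sampler of uniformly bounded relative error, $O(\log(1/\delta))$ calls suffice for every convex loss satisfying a Slater condition, a lower bound on its value-at-risk, and a moment bound polynomial in $1/\delta$.

## 1 INTRODUCTION

A decision that must be safe at a small risk level $\delta$ is often computed from

$$r^*=\max\{r(x): x\in X,\ \mathrm{CVaR}_{1-\delta}\{\phi(x,\xi)\}\le0\}.\tag{$P_\delta$}$$

Here $X\subset\mathbb R^m$ is convex, $r$ is linear, $\xi$ is a vector of risk factors, and $\phi$ is convex in $x$. An *$\varepsilon$-solution* is a feasible $x$ with $r(x)\ge(1-\varepsilon)r^*$. For an integrable loss $Z$, Rockafellar and Uryasev (2002) show that

$$\mathrm{CVaR}_{1-\delta}\{Z\}=\min_z\ \{z+\delta^{-1}\mathbb E(Z-z)^+\},\tag{1}$$

with the minimum attained at the quantile $\mathrm{VaR}_{1-\delta}\{Z\}$.

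Plain sampling needs about $1/\delta$ draws to see the relevant tail, and much work seeks to avoid this cost. Nemirovski and Shapiro (2006) obtain feasibility guarantees for certain chance constraints from polylogarithmically many draws of an amplified law. Deo and Murthy (2023) and He et al. (2024) develop importance sampling that adapts to the current iterate. Choi et al. (2026) reduce sample sizes by rescaling decisions under lighter tails, and Lam and Meesena (2026) study the joint effect of initialization and variance reduction.

For regularly varying factors, costs bounded in $\delta$ are obtained by Blanchet, Zhang, and Zwart (2024) for the scenario approach and by Senapati et al. (2025) for stochastic gradient descent on the CVaR problem. The latter analysis encloses the feasible region in a rescaled compact set on which the relevant exceedance probabilities are $O(\delta)$. For portfolios, this set comes from the inequality $\mathrm{CVaR}\{x^T\xi\}\ge x_i\mathrm{CVaR}\{\xi_i\}$, which holds for nonnegative losses. Regular variation alone does not imply it, because one asset may pay off in the catastrophe that ruins another. This leaves open whether a better algorithm could have bounded cost for all regularly varying laws.

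We show that none can, and we find the optimal dependence on $\delta$.

1. **Lower bound (Theorem 1).** For every hedgeable spectral measure, order $\log(1/\delta)$ calls are necessary in the worst case, along a sequence of risk levels. This holds even if each call returns an exact conditional sample and the exact probability of the event.
2. **Upper bound (Theorem 2).** For general convex losses satisfying the Slater, quantile and moment conditions of Assumption 2, $O(m^3\log(1/\delta))$ calls suffice for small $\delta$.

Without a hedge, the limit problem of Blanchet, Jorritsma, and Zwart (2024) makes sampling unnecessary once the spectral measure and the tail scale are known. The spectral measure therefore determines whether the worst-case cost is zero or logarithmic (Corollary 1). To our knowledge, neither bound was previously known.

The lower bound uses nested intervals, as do the classical bounds of Nemirovski and Yudin (1983). Those bounds do not apply directly, since our accuracy is fixed and our oracle reveals scenarios at any chosen threshold. The hard instance is placed beneath the leading tail, in the spirit of hidden regular variation (Resnick 2002).

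The upper bound faces a different obstacle. Checking one decision can take order $\log(1/\delta)/\log\log(1/\delta)$ calls (Proposition 2), so we cannot afford a check at every cutting-plane step. We combine central cuts (see Bertsimas and Vempala 2004) with the weight doubling of Clarkson (1995), applied to loss magnitudes. We then use continuous exponential weights (Cover 1991) with switching between objective and constraint steps (Polyak 1967).

Section 2 gives the model, Section 3 the lower bound, and Section 4 the algorithm.

### 1.1 Notation

Logarithms are natural, $K=\log(1/\delta)$, and $|\cdot|$ is the Euclidean norm. We write $q_\delta=\mathrm{VaR}_{1-\delta}\{|\xi|\}$ and $\mathbb I(\cdot)$ for an indicator. A convex body is a compact convex set with nonempty interior. Constants $C$ do not depend on $\delta$ and may change between lines.

## 2 ASSUMPTIONS AND RUNNING EXAMPLE

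An algorithm knows $X$, $r$, $\phi$ and the constants in our assumptions. It may be randomized and adaptive. It learns about the law of $\xi$ through a sampler, and only calls to the sampler are counted.

**Assumption 1** A call at $(x,z)\in\mathbb R^m\times\mathbb R$ uses fresh randomness to return a scenario $\xi'$ and a weight $W\ge0$. For every measurable $f\ge0$,

$$\mathbb E[Wf(\xi')]=\mathbb E[f(\xi)\mathbb I(\phi(x,\xi)>z)],\qquad \mathbb EW^2\le C_I\,\mathbb P(\phi(x,\xi)>z)^2 .$$

Thus $W$ is the likelihood ratio multiplied by the indicator of the event. This is Assumption 3 of Senapati et al. (2025), with one constant $C_I$ for all queries. The *ideal sampler* draws $\xi'$ from the conditional law given the event and returns the exact probability as $W$. It has $C_I=1$. On a null event it returns $W=0$ and a fixed scenario.

### 2.1 Portfolio Optimization

Let $m\ge2$ and let $\mu\in\mathbb R^m$ have positive entries. The portfolio problem is

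$$r^*=\max\{\mu^Tx: x\ge0,\ \mathrm{CVaR}_{1-\delta}\{x^T\xi\}\le1\}.\tag{2}$$

Put $\Delta=\{x\ge0:\mu^Tx=1\}$. Fix $\alpha>2$, $L\ge1$ and a random unit vector $\Theta$, whose law is the spectral measure. Let $\mathcal P$ consist of the laws of $\xi$ with the following two properties.

- For every $t>0$, as $u\to\infty$, the measure $\mathbb P(|\xi|>tu,\ \xi/|\xi|\in\cdot)/\mathbb P(|\xi|>u)$ converges weakly to $t^{-\alpha}\mathbb P(\Theta\in\cdot)$.
- We have $\mathbb E|\xi|^2\le L^2$, and $\mathrm{CVaR}_{3/4}\{x^T\xi\}\ge\mu^Tx/L$ for all $x\ge0$.

The last inequality keeps the feasible set bounded for $\delta\le1/4$. By homogeneity, $1/r^*=\min_{x\in\Delta}\mathrm{CVaR}_{1-\delta}\{x^T\xi\}$. For problem (2), the algorithm is also told $q_\delta$ and the law of $\Theta$.

**Definition 1** A *hedge* is a portfolio $x^0\in\Delta$ with $\Theta^Tx^0\le0$ almost surely.

For example, a hedge exists if $\Theta=(1,-1)/\sqrt2$, or if one asset has a tail negligible relative to that of $|\xi|$.

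**Definition 2** A budget $N(\delta)$ is *sufficient* if some algorithm making at most $N(\delta)$ calls has the following property. For each law in $\mathcal P$ and each sampler satisfying Assumption 1, it returns an $\varepsilon$-solution with probability at least $2/3$ for all small enough $\delta$.

The threshold on $\delta$ may depend on the law. A lower bound therefore needs a single law that is hard at arbitrarily small risk levels.

## 3 SCALING LAWS AND THEIR FAILURE UNDER HEDGING

We first record the case without a hedge. For nonnegative factors it is due to Blanchet, Jorritsma, and Zwart (2024), and signs cause no difficulty.

**Proposition 1** If no hedge exists, the budget zero is sufficient for every $\varepsilon\in(0,1)$.

*Proof.* The continuous function $c(x)=(\mathbb E[((x^T\Theta)^+)^\alpha])^{1/\alpha}$ is positive on $\Delta$. Regular variation gives $\mathbb P(x^T\xi>u)\sim c(x)^\alpha\mathbb P(|\xi|>u)$. Inversion and Karamata's theorem (Resnick 1987) then give

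$$\mathrm{CVaR}_{1-\delta}\{x^T\xi\}/q_\delta\to\tfrac{\alpha}{\alpha-1}c(x).$$

The left side has Lipschitz constant at most $\mathrm{CVaR}_{1-\delta}\{|\xi|\}/q_\delta=O(1)$, so convergence is uniform on $\Delta$. If $\bar x$ minimizes $c$ on $\Delta$, output $(1-\varepsilon/2)(\alpha-1)\bar x/(\alpha c(\bar x)q_\delta)$. ∎

**Theorem 1** Suppose that a hedge exists and $L\ge L_0$, where $L_0$ depends only on $\alpha$, $\mu$ and the law of $\Theta$. There is a sequence $\delta_n\to0$ with the following property. For every algorithm making at most $K/(64\alpha)$ calls to the ideal sampler, there is a law in $\mathcal P$ such that the output $\hat x$ at level $\delta_n$ satisfies

$$\mathbb P\big(\hat x\text{ is feasible and }\mu^T\hat x\ge\delta_n^{1/(4\alpha)}r^*\big)\to0 .$$

This remains true if the algorithm also receives $\lfloor K/(64\alpha)\rfloor$ arbitrary bits of advice about the law at each level.

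A number between $\delta^C$ and $\delta^{-C}$ takes $O(\log K)$ bits to specify to fixed relative precision. The advice can thus supply any fixed number of scaling constants, including the optimal value.

*Proof.* **Construction.** Let $x^0$ be a hedge and choose another point $x^1\in\Delta$. These vectors are linearly independent, so some $v$ satisfies $v^Tx^0=0$ and $v^Tx^1=1$. Take a large integer $J_1$ and set

$$J_{n+1}=2^{4J_n},\qquad \delta_n=2^{-(3\alpha+2)J_n}.$$

For each $n$ we build a block of atoms from an independent uniform string $\omega\in\{0,1\}^{J_n}$. Write $J=J_n$ and $\delta=\delta_n$. Let $I_0=[0,2^{-J}]$. For $1\le j\le J$, let $I_j$ be the closed left or right half of $I_{j-1}$, according to $\omega_j$. Write $I_j=[a_j,b_j]$.

At each level $j=0,\dots,J$, the block has a right atom and a left atom,

$$2^{3J}(v-b_j\mu)\quad\text{and}\quad 2^{3J}(a_j\mu-v),\qquad\text{each of mass }\delta2^{J-j}.$$

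It also has an atom at $J\mu$ of mass $\delta$. Coinciding atoms keep separate labels. If $x\in\Delta$ and $t=v^Tx$, the losses at these atoms are

$$2^{3J}(t-b_j),\qquad 2^{3J}(a_j-t),\qquad J.\tag{3}$$

The law of $\xi$ consists of all the blocks and two further parts. With probability $1/2$,

$$\xi=R\,(\Theta-\mu/\log R),\tag{4}$$

where $R$ is independent of $\Theta$ and $\mathbb P(R>u)=(u/e)^{-\alpha}$ for $u\ge e$. The remaining mass, which is at least $1/4$ for large $J_1$, is placed at $\mu$.

**The law belongs to $\mathcal P$.** Block $n$ has mass at most $4\delta2^J$, and its atoms have norm at most $C2^{3J}$. It therefore contributes at most $C2^{-J}$ to the $\alpha$-th moment. These contributions are summable, so the blocks together have tail $o(u^{-\alpha})$.

Part (4) is regularly varying with spectral vector $\Theta$ and has tail of order $u^{-\alpha}$. Hence the mixture has the required limit. Its second moment is bounded uniformly over the strings. The atom at $\mu$ gives $\mathrm{CVaR}_{3/4}\{x^T\xi\}\ge\mu^Tx$.

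For large $n$, the quantile $q_\delta$ does not depend on the string of block $n$. Indeed, (4) makes $q_\delta$ at least of order $\delta^{-1/\alpha}$, which exceeds every norm in that block.

**A good portfolio locates $I_J$.** Take $t\in I_J$ and $x=x^0+t(x^1-x^0)$, and use (1) with $z=J$. The atom at $\mu$, the earlier blocks and block $n$ all give losses at most $J$. The later blocks contribute at most $C\delta^{-1}2^{-J_{n+1}}=o(1)$.

In part (4), the loss is at most $R(C2^{-J}-1/\log R)$, which is positive only if $R>\exp(2^J/C)$. This part contributes at most

$$C\delta^{-1}\,\mathbb E[R\,\mathbb I(R>\exp(2^J/C))]=o(1).$$

Thus $r^*\ge1/(J+1)$ for large $n$, uniformly over the strings.

Call $\hat x$ successful if the event in the theorem occurs. Since $3\alpha+2<4\alpha$, success implies $\mu^T\hat x>2^{-J}$ for large $n$. The portfolio $\hat x/\mu^T\hat x$ then has CVaR below $2^J$. CVaR is at least the loss at any atom of mass $\delta$. By (3) at level $J$, the number $\hat t=v^T\hat x/\mu^T\hat x$ therefore satisfies

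$$\mathrm{dist}(\hat t,I_J)<2^{-2J}=\text{length}(I_J).$$

A given output is consequently successful for at most three strings $\omega$.

**Each call reveals few bits.** Give the algorithm the strings of all other blocks. We simulate the sampler while revealing a prefix of $\omega$, in such a way that the unrevealed bits remain uniform.

Suppose that $s$ bits have been revealed, and consider any query $(x,z)$. Whether the right atom at level $j$ satisfies $x^T\xi>z$ is decided by comparing $b_j$ with a threshold $t^+$ that depends only on the query. The left atoms similarly compare $a_j$ with a threshold $t^-$. If $\mu^Tx=0$, no comparison is needed and we set $t^\pm=-1$.

Reveal bits up to the first level $s'>s$ at which $I_{s'}$ contains neither threshold, taking $s'=J$ if there is none. A point lies in at most two of the possible intervals at any level, so

$$\mathbb P(s'-s>i\mid\text{past})\le4\cdot2^{-i}.\tag{5}$$

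The right atoms at levels $j\ge s'$ are either all in the queried event or all outside it. The same holds for the left atoms. Hence the first $s'$ bits determine the exact probability of the event and the conditional distribution of the atom labels.

Now draw from the conditional law. If the draw is a label at level $j>s'$, reveal the bits up to $s''=j$, which determine that atom. Otherwise put $s''=s'$. The masses halve at each level, so

$$\mathbb P(s''-s'\ge i\mid\text{past},\,\omega_1,\dots,\omega_{s'})\le2^{1-i}.\tag{6}$$

This reproduces the ideal sampler, and the bits after $s''$ are still uniform.

Let $U$ satisfy $\mathbb P(U=i)=2^{-i}$ for $i\ge1$, so that $\mathbb E2^{U/2}=1+\sqrt2$. By (5) and (6), the two increments are conditionally dominated by $2+U$ and $U$. Therefore

$$\mathbb E[2^{(s''-s)/2}\mid\text{past}]\le2(1+\sqrt2)^2<16 .$$

**Conclusion.** The algorithm makes at most $N\le K/(64\alpha)\le J/16$ calls. If $s_N$ bits have been revealed at the end, its success probability is at most

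$$\mathbb E\min\{1,3\cdot2^{s_N-J}\}\le\sqrt3\,2^{-J/2}\,\mathbb E2^{s_N/2}\le2\cdot2^{-J/2}16^N\le2\cdot2^{-J/4}.$$

A union bound over the at most $2^{J/16}$ advice strings increases this to at most $2\cdot2^{-J/8}$. These bounds are summable in $n$. For almost every choice of the strings, the conditional success probabilities are thus summable and tend to zero. Fix one such choice. ∎

## 4 A PROCEDURE WITH LOGARITHMIC SAMPLE COMPLEXITY

We return to the general problem $(P_\delta)$. Its data and the law of $\xi$ may depend on $\delta$.

**Assumption 2** The set $X$ is a convex body containing $0$. The linear function $r$ is nonzero and is nonnegative on $X$. Each $\phi(\cdot,\xi)$ is finite and convex on $\mathbb R^m$. For constants $B\ge1$, $b\ge0$ and $\kappa>0$:

1. $\mathrm{CVaR}_{1-\delta}\{\phi(0,\xi)\}\le-1$.
2. $\mathrm{VaR}_{1-\delta}\{\phi(x,\xi)\}\ge-B$ at $x=0$ and at some optimal $x=x^*$.
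3. $\mathbb E|\phi(x,\xi)|^{1+\kappa}\le\delta^{-b}$ for all $x\in X$.

The first condition puts a strictly feasible decision at the origin and measures losses in units of its margin. In cost minimization, $r$ is the saving relative to that decision. The algorithm is not told the scale of $r^*$.

Fix a small $\theta>0$, to be chosen in terms of $B$ and $\varepsilon$, and put $\eta=\theta^4$. Throughout this section $\delta$ is small enough in terms of $m$ and the constants. The constants hidden in $O(\cdot)$ do not depend on $m$.

### 4.1 Reformulation and Loss Levels

Divide $\phi$ by $B$. Let $k=m+1$ and $Y=X\times[-1,0]$. For $y=(x,z)\in Y$, define

$$\ell(y,\xi)=\phi(x,\xi)-z,\qquad g(y)=\delta^{-1}\mathbb E\,\ell(y,\xi)^+,\qquad G(y)=1+z+g(y),$$

and $r(y)=r(x)$. The function $G$ is convex, and $0\le g\le G\le\delta^{-b-2}$.

By (1), $G(y)\le1$ implies that $x$ is feasible. Assumption 2 gives points $y^*=(x^*,z^*)$ and $y^0=(0,z^0)$ of $Y$ with $G(y^*)\le1$ and $G(y^0)\le1-1/B$. Taking a convex combination with $y^0$ shows that

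$$G(y)\le1+2\theta\quad\Longrightarrow\quad \frac{x}{1+2B\theta}\text{ is feasible, and so }r(y)\le(1+2B\theta)r^*.\tag{7}$$

Set $\rho=K^{1/4}$ and $u_j=\delta^2\rho^j$. Let $n=O(K/\log K)$ be the least integer with $u_n\ge\delta^{-(b+3)/\kappa}$. For $0\le j<n$, put

$$P_j(y)=\delta^{-1}\mathbb P(\ell(y,\xi)>u_j),\qquad g_j(y)=\delta^{-1}\mathbb E[\ell(y,\xi)\,\mathbb I(u_j<\ell(y,\xi)\le u_{j+1})].$$

Since $\mathbb E(\ell^+)^{1+\kappa}\le\delta^{-b-1}$, losses above $u_n$ contribute at most $\delta$ to $g$. So do losses of at most $u_0$. Also $\sum_ju_j\mathbb I(\ell>u_j)\le2\ell^+$, because $\rho\ge2$. Hence

$$0\le g-\sum_jg_j\le2\delta,\qquad g_j\le u_{j+1}P_j,\qquad\sum_ju_{j+1}P_j\le2\rho g.\tag{8}$$

A *call at $(y,j)$* queries the event $\{\ell(y,\xi)>u_j\}$. We write its answer as $(\xi',w)$, with $w=W/\delta$. Assumption 1 and the Paley–Zygmund inequality give

$$\mathbb Ew=P_j(y),\qquad\mathbb P(w\ge P_j(y)/2)\ge1/(4C_I).\tag{9}$$

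Any of the $n$ levels may carry most of the risk, and the next result shows that searching them is unavoidable.

**Proposition 2** For small $\delta$, consider a scalar loss $Z\ge0$ with $\mathbb EZ^2\le1$. Distinguishing $\mathrm{CVaR}_{1-\delta}\{Z\}\le1$ from $\mathrm{CVaR}_{1-\delta}\{Z\}\ge\log K$, with error probability at most $1/3$, takes $\Omega(K/\log K)$ ideal calls in the worst case.

*Proof.* Let $M=\lfloor K/(2\log K)\rfloor$. Put mass $\delta/(MK^j)$ at $K^j$ for $0\le j<M$, and the rest at zero. The CVaR equals $1$. Moving atom $j$ to $K^{j+1}/2$ raises it to at least $K/(2M)\ge\log K$. All these laws have second moment at most $\delta K^{M+1}\le1$.

The runs under the original and the modified law can be coupled to agree until a threshold falls in $[K^j,K^{j+1}/2)$ or atom $j$ is drawn. Under the original law, each call does this for at most two indices $j$. For uniform $j$, the transcripts of $N$ calls thus have total variation distance at most $2N/M$, which must be at least $1/3$. ∎

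We use the following standard geometric facts.

**Lemma 1**

(a) One-dimensional projections of log-concave laws are log-concave. A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(Z\ge0)\ge1/e$ (Lovász and Vempala 2007).

(b) If the uniform law on a convex body in $\mathbb R^k$ has mean zero and identity covariance, the body contains the unit ball and lies in the ball of radius $k+1$ (Kannan, Lovász, and Simonovits 1995).

(c) Any $T$ points in $\mathbb R^k$ have a *centerpoint*: a point such that every closed halfspace containing it contains at least $T/(k+1)$ of them (Rado 1946).

### 4.2 Learning an Outer Set

Let $\tau_0=\eta\delta^{b+2}$ and $S_0=(1-\tau_0)y^*+\tau_0Y$. On $S_0$ we have $G\le1+\eta$ and $r\ge(1-\eta)r^*$. Its location is unknown, but its volume $\tau_0^k\,\mathrm{vol}\,Y$ is known. Set

$$N=2kn,\qquad N_c=1+\log_{4/3}(2\tau_0^{-k}),\qquad H=4N\log N+2N_c,$$

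$$T=\lfloor80k(k+1)C_IH\rfloor+1,\qquad\gamma=\frac1{10\sqrt k\,(k+1)}.$$

Since $n\log n=O(K)$, we have $H=O(kK)$ and $T=O(k^3K)$.

**Algorithm 1: Localization**

> Set $D_1=Y$. Give weight $\lambda(a)=1$ to each of the $N$ pairs $a=(i,j)$ with $1\le i\le2k$ and $0\le j<n$.
>
> For $t=1,\dots,T$:
>
> 1. If $\mathrm{vol}\,D_t<\frac12\mathrm{vol}\,S_0$, stop and report failure.
> 2. Let $c_t$ and $\Sigma_t$ be the mean and covariance of the uniform law on $D_t$. Let $v_{t,1},\dots,v_{t,2k}$ be $c_t$ plus or minus the columns of $\Sigma_t^{1/2}/10$. To *test* $(i,j)$, make a call at $(v_{t,i},j)$. The test raises an *alarm* if $u_jw\ge K^2$.
> 3. Test a pair $(i,j)$ drawn in proportion to $\lambda$. On an alarm, set $D_{t+1}=\{y\in D_t:\ell(y,\xi')\le u_j\}$. Otherwise set $D_{t+1}=D_t$.
> 4. Test a uniformly drawn pair. On an alarm, double its weight.
>
> Return $D=D_{T+1}$ and a centerpoint $c$ of $c_1,\dots,c_T$.

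**Lemma 2** With probability at least $4/5$, Algorithm 1 returns a convex body $D$ that meets $S_0$, and $G\le K^4$ on $D^\gamma=(1-\gamma)c+\gamma D\subset Y$.

*Proof.* **There are few cuts.** By Lemma 1(b), the test points lie in $D_t$ and

$$(1-\gamma)c_t+\gamma D_t\subset\mathrm{conv}\{v_{t,1},\dots,v_{t,2k}\}.\tag{10}$$

On an alarm $w>0$, so $\ell(v_{t,i},\xi')>u_j$ almost surely. The convex set $D_{t+1}$ then lies on one side of a hyperplane through $v_{t,i}$. By Lemma 1(a), the cut removes a fraction at least $1/e-1/10>1/4$ of the volume. Step 1 therefore limits the number of cuts to $N_c$.

**Most of $S_0$ survives.** Fix $y\in S_0$. In any round, given the tested pair, the probability of removing $y$ is at most

$$K^{-2}\,\mathbb E[u_jw\,\mathbb I(\ell(y,\xi')>u_j)]\le K^{-2}u_jP_j(y)\le K^{-2}g(y)\le2K^{-2}.$$

By Fubini's theorem and Markov's inequality, at least half the volume of $S_0$ survives with probability at least $1-4T/K^2=1-o(1)$. In that event the algorithm does not fail.

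**Every pair rarely raises alarms.** Let $p_t(a)$ be the conditional probability that a test of $a$ in round $t$ raises an alarm. After a failure, set $p_t=0$ and freeze the weights. Let $\lambda_t(a)$ be the weights at the start of round $t$, with sum $\Lambda_t$.

The conditional probability of a cut is $\bar p_t=\sum_a\lambda_t(a)p_t(a)/\Lambda_t$, so $\mathbb E\sum_t\bar p_t\le N_c$. Step 4 gives $\mathbb E[\Lambda_{t+1}/\Lambda_t\mid\text{past}]=1+\bar p_t/N$. By Jensen's inequality,

$$\mathbb E\log\Lambda_{T+1}\le\log N+N_c/N.$$

Step 4 also gives $\mathbb E[\lambda_t(a)/\lambda_{t+1}(a)\mid\text{past}]=1-p_t(a)/(2N)$. Hence

$$M_t(a)=\lambda_t(a)^{-1}\exp\Big(\frac1{2N}\sum_{s<t}p_s(a)\Big)$$

is a supermartingale starting at $1$. For every $a$,

$$\frac1{2N}\sum_{t\le T}p_t(a)\le\log\Lambda_{T+1}+\log\sum_{a'}M_{T+1}(a').$$

Maximizing over $a$ and taking expectations gives $\mathbb E\max_a\sum_tp_t(a)\le H$. With probability at least $9/10$, this maximum is at most $10H$.

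**The centerpoint controls all levels together.** Suppose that both good events occur. Call round $t$ *$j$-bad* if $u_jP_j(v_{t,i})\ge2K^2$ for some $i$. By (9), such a round has $\sum_ip_t(i,j)\ge1/(4C_I)$. For each $j$, there are thus at most $80kC_IH<T/(k+1)$ such rounds.

Fix $j$. The centerpoint $c$ lies in the convex hull of the centers of the remaining rounds. Otherwise a closed halfspace containing $c$ would contain only centers of $j$-bad rounds. By Carathéodory's theorem, $k+1$ of these centers suffice.

Since $D\subset D_t$ for every $t$, (10) now places $D^\gamma$ in the convex hull of at most $2k(k+1)$ test points, each satisfying $u_jP_j<2K^2$. By convexity, $\ell(y,\xi)>u_j$ at a point of this hull forces the same inequality at one of those test points. A union bound gives

$$u_jP_j(y)\le4k(k+1)K^2\qquad(y\in D^\gamma).$$

This holds for every $j$. By (8), $G\le2+4k(k+1)n\rho K^2\le K^4$ on $D^\gamma$. ∎

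Assume from now on that the conclusion of Lemma 2 holds, and condition on the run of Algorithm 1. Choose $y'\in D\cap S_0$, put $\tau=\eta/K^4$, and define

$$D'=(1-\tau)D+\tau D^\gamma,\qquad S=(1-\tau)y'+\tau D^\gamma\subset D'\subset Y.$$

The algorithm knows $D'$, which is a translate of $(1-\tau+\tau\gamma)D$. The set $S$ is used only in the analysis. It satisfies

$$\frac{\mathrm{vol}\,S}{\mathrm{vol}\,D'}\ge(\tau\gamma)^k,\qquad G\le1+2\eta\ \text{ and }\ r\ge(1-2\eta)r^*\ \text{ on }S.\tag{11}$$

The logarithm of the inverse volume ratio has fallen from $O(kK)$ to $O(k\log K)$. We can now afford to inspect every level at every step.

### 4.3 Convex Lower Estimates

**Lemma 3** Given $y\in Y$, one can use $O(K/\log K)$ calls to construct a random convex function $\widehat G\ge0$ on $Y$ such that

$$\mathbb E\widehat G(\tilde y)\le G(\tilde y)\quad\text{for all }\tilde y\in Y,\qquad\mathbb E(G(y)-\widehat G(y))^+\le\eta(1+G(y)).$$

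In particular, $\mathbb E|\widehat G(y)-G(y)|\le2\eta(1+G(y))$.

*Proof.* Write $a_j=u_{j+1}P_j(y)$ and $A=\sum_ja_j$. By (8), $A\le2\rho g(y)$.

Make $n_0=\lceil4C_I\log(2/\eta)\rceil$ pilot calls at each $(y,j)$. Let $\hat a_j$ be $u_{j+1}$ times the largest observed $w$, and let $\hat A=\sum_j\hat a_j$. Then $\mathbb E\hat A\le n_0A$, and (9) gives $\mathbb P(\hat a_j<a_j/2)\le\eta/2$.

If $\hat A=0$, set $\hat g=0$. Otherwise draw $j$ with probability $\hat a_j/\hat A$, make a call at $(y,j)$, and form the convex function

$$\tilde y\longmapsto\frac{\hat A}{\hat a_j}\,w\,\mathbb I(u_j<\ell(y,\xi')\le u_{j+1})\,\ell(\tilde y,\xi')^+ .$$

Let $\hat g$ be the average of $\lceil\rho^3\rceil$ such functions, independent given the pilots. Put $\widehat G(\tilde y)=1+\tilde z+\hat g(\tilde y)$, where $\tilde z$ is the last coordinate of $\tilde y$. The number of calls is at most $n_0n+\lceil K^{3/4}\rceil$. The events in the indicators are disjoint, so Assumption 1 gives $\mathbb E\hat g\le g$ on $Y$.

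Let $\mathcal J=\{j:\hat a_j\ge a_j/2>0\}$, and let $Z\le\hat g(y)$ be the contribution of draws with $j\in\mathcal J$. Given the pilots, $Z$ has mean $\sum_{j\in\mathcal J}g_j(y)$ and variance at most

$$\rho^{-3}\sum_{j\in\mathcal J}\frac{\hat A}{\hat a_j}\,C_Ia_j^2\le2C_I\rho^{-3}\hat AA .$$

Using (8) and Jensen's inequality,

$$\mathbb E(g(y)-\hat g(y))^+\le2\delta+\frac\eta2\,g(y)+2\sqrt{2C_In_0/\rho}\;g(y)\le\eta(1+G(y))$$

for small $\delta$. ∎

These estimates may be very inaccurate away from $y$. The following lemma shows that accuracy at the mean of the current search distribution is enough.

**Lemma 4** Let $\pi$ be a log-concave density on a convex body, with mean $\bar y$. If $h\ge0$ is convex on the body and $0\le a\le h(\bar y)$, then $\mathbb E_\pi e^{-h}\le\exp(-a+33a^2)$.

*Proof.* A subgradient at $\bar y$ gives $h\ge(a+\sigma Z)^+$, where $\sigma\ge0$ and $Z$ is log-concave with mean $0$ and variance $1$. The density of $Z$ is at most $1$, so $\mathbb E|Z|\ge1/4$ and $\mathbb EZ^+\ge1/8$.

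Let $V=(a+\sigma Z)^+$ if $\sigma\le8a$, and $V=8aZ^+$ otherwise. In both cases $0\le V\le h$, $\mathbb EV\ge a$ and $\mathbb EV^2\le65a^2$. Now use $e^{-V}\le1-V+V^2/2$. ∎

### 4.4 Refinement Procedure

**Algorithm 2: Exponential weights on $D'$**

> Set $T'=\lceil\eta^{-2}k\log(1/(\tau\gamma))\rceil$. For $t=1,\dots,T'$:
>
> 1. Let $y_t=(x_t,z_t)$ be the mean of the density on $D'$ proportional to $\exp(-\eta\sum_{s<t}h_s)$.
> 2. Apply Lemma 3 twice, independently, at $y_t$ to obtain $\widehat G'_t$ and $\widehat G_t$.
> 3. If $\widehat G'_t(y_t)\ge1+\theta$, take a *constraint step*: $h_t=\widehat G_t$. Otherwise take an *objective step*: $h_t(y)=\theta\,(2-r(y)/r(y_t))^+$.
>
> Return $x_t/(1+2B\theta)$ for a uniformly random $t\le T'$.

Each $y_t$ is interior to $Y$, so $r(y_t)>0$.

**Theorem 2** Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1)$. There are $\theta>0$ and $C$, depending only on $B,b,\kappa,C_I,\varepsilon$, and $\delta_0>0$, depending also on $m$, such that the following holds for $\delta\le\delta_0$. Algorithms 1 and 2 together make at most $Cm^3\log(1/\delta)$ calls and return an $\varepsilon$-solution of $(P_\delta)$ with probability at least $2/3$.

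*Proof.* Algorithm 1 makes at most $2T=O(k^3K)$ calls. Algorithm 2 makes $O(T'K/\log K)=O(kK)$ calls. It remains to prove accuracy, given (11).

Let $\bar h_t$ be the average of $h_t$ over $S$, and put

$$\Gamma_t=\min\{h_t(y_t),2\}-\bar h_t,\qquad \Phi=\log\Big(\frac1{\mathrm{vol}\,D'}\int_{D'}e^{-\eta\sum_th_t}\Big).$$

Applying Lemma 4 to $\eta h_t$ in each round gives

$$\Phi\le-\eta\sum_t\min\{h_t(y_t),2\}+132\eta^2T'.$$

Restricting the integral to $S$ and using Jensen's inequality gives $\Phi\ge k\log(\tau\gamma)-\eta\sum_t\bar h_t$. Therefore

$$\frac1{T'}\sum_t\Gamma_t\le133\eta.\tag{12}$$

Call $y_t$ *good* if $G(y_t)<1+2\theta$ and $r(y_t)>(1-\sqrt\theta)r^*$. Condition on the past and write $a=G(y_t)$. In the rest of the proof, implied constants depend only on $B$.

The choice of step is independent of $\widehat G_t$. For $a>0$ and $u\ge0$, concavity gives $\min\{u,2\}\ge\min\{u,a\}\min\{a,2\}/a$. Lemma 3 thus yields $\mathbb E\min\{\widehat G_t(y_t),2\}\ge\min\{a,2\}-3\eta$, which also holds when $a=0$. Together with (11), this gives

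$$\mathbb E[\Gamma_t\mid\text{constraint step}]\ge\min\{a,2\}-1-5\eta.\tag{13}$$

In an objective step, (11) gives

$$\Gamma_t\ge\theta\min\Big\{1,\ \frac{(1-2\eta)r^*}{r(y_t)}-1\Big\}.\tag{14}$$

Both right sides are at least $-2$.

Call a step *mistaken* if it is a constraint step with $a\le1+\theta/2$, or an objective step with $a\ge1+2\theta$. By Lemma 3 and Markov's inequality, this has probability $O(\eta/\theta)=O(\theta^3)$. For steps that are not mistaken, and small $\theta$:

- In a constraint step, (13) is at least $\theta/2-5\eta\ge\theta^{3/2}$.
- In an objective step, $a<1+2\theta$, so (7) makes (14) at least $-O(\theta^2)$. If $y_t$ is not good, then $r(y_t)\le(1-\sqrt\theta)r^*$, and (14) is at least $\theta^{3/2}-2\theta\eta$.

Consequently,

$$\mathbb E[\Gamma_t\mid\text{past}]\ge\theta^{3/2}\,\mathbb I(y_t\text{ is not good})-O(\theta^2).$$

By (12), a uniformly random iterate is good with probability $1-O(\sqrt\theta)$. In that event, (7) shows that the output is feasible, with objective value at least $(1-\sqrt\theta)r^*/(1+2B\theta)$. Choose $\theta$ so that this value is at least $(1-\varepsilon)r^*$ and the probability is at least $5/6$. Lemma 2 then gives overall success probability at least $\frac45\cdot\frac56=\frac23$. ∎

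**Corollary 1** Consider problem (2) with fixed $m\ge2$, $\alpha>2$ and $\varepsilon\in(0,1)$. If no hedge exists, the budget zero is sufficient. If a hedge exists and $L\ge L_0$, the budget $C\log(1/\delta)$ is sufficient for some constant $C$, and the budget $\log(1/\delta)/(64\alpha)$ is not.

*Proof.* By Proposition 1 and Theorems 1 and 2, we need only check Assumption 2. Take $X=\{x\ge0:\mu^Tx\le L\}$, which contains the feasible set for $\delta\le1/4$. Let $r(x)=\mu^Tx$ and $\phi(x,\xi)=x^T\xi-1$, so that the first condition holds.

The moment $\mathbb E\phi(x,\xi)^2$ is bounded uniformly over $X$ and $\mathcal P$. This gives the third condition with $\kappa=b=1$ for small $\delta$. By Markov's inequality it also gives a constant $B$ with $\mathbb P(\phi(x,\xi)<-B)\le1/2$ on $X$, and hence the second condition. ∎

## 5 CONCLUSION AND DISCUSSION

Regular variation and efficient importance sampling do not by themselves remove the dependence on rarity. The laws in Theorem 1, with the ideal sampler, satisfy the tail, moment and sampler assumptions of Senapati et al. (2025). A bounded cost therefore needs a further hypothesis, such as their uniformly scaled outer set, whatever algorithm is used. Without it, the optimal worst-case order for hedgeable portfolios is $\log(1/\delta)$, and the same order is attainable for all convex losses satisfying Assumption 2.

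Our bounds count sampler calls, and we have not analyzed the cost of computing the means and centerpoints. The hard laws have atoms, and their hardness is proved along a sequence of risk levels. The optimal joint dependence on $m$, $\varepsilon$ and $\delta$ remains open.
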